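\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Sharp Step Sizes and Rates for Reshuffling Kaczmarz Methods\\ With Sparse Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaczmarz with periodic thresholding (KZPT) recovers an $s$-sparse vector in $\R^N$ from $m$ linear measurements by alternating Kaczmarz sweeps with hard thresholding. For sub-Gaussian measurements, Jeong and Needell proved linear convergence with a Kaczmarz step size $\gamma$ below $1/(m\sqrt N)$. We determine how the rate depends on $\gamma$. With $d=s\ln(\ee N/s)$ and $m\le N$, properly normalized KZPT contracts by a factor $O(\sqrt{d/m_\gamma})$ per epoch once an explicit effective sample size $m_\gamma$ exceeds a constant multiple of $d$. For rows uniform on the sphere we prove a matching lower bound in the compressed sensing regime. Convergence turns into divergence at $\gamma=(1+o(1))\sqrt{(N/m)\ln(m/d)}$.

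The classical step $\gamma=1$ maximizes $m_\gamma$, and it gives the optimal order of both the sample size and the statistical error. We also obtain sub-Gaussian guarantees for Kaczmarz-based iterative hard thresholding (KZIHT) and for short thresholding periods.
\end{abstract}

\section{Introduction}
The Kaczmarz method (KZ) solves $Ax=b$ by visiting one equation at a time and moving the iterate toward its hyperplane \cite{K,SV}. The move is scaled by a step size $\gamma$, and $\gamma=1$ is the orthogonal projection. Equations are often visited once per epoch, in a cyclic or reshuffled order. When the system is underdetermined and its solution is sparse, a standard solver is instead \emph{iterative hard thresholding} (IHT), which keeps the largest coordinates after each gradient step \cite{BD}.

Zhang et al.\ \cite{Z} replaced this gradient step by a KZ sweep, obtaining KZIHT. Jeong and Needell \cite{JN} gave the first convergence guarantees. They also introduced KZPT, which multiplies the displacement of a sweep by a second step size $\lambda$ before thresholding. For orthogonal rows they showed that a sweep is exactly a gradient step. For rows of sub-Gaussian norm at most $K$, their main theorem \cite[Theorem 5]{JN} gives the rate $4\delta<1$ per epoch, where
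\begin{equation}\label{eq:old}
\delta=K\ln m\sqrt{\frac{3s\ln(N/s)}{m}},\qquad
\gamma=\frac{\delta}{2m\sqrt N\,(K\ln m)^2},\qquad
\lambda=\frac{N}{\gamma m}.
\end{equation}
The most recent guarantee we know is that of Suryanarayanan and Rebrova \cite[Theorem 11]{SR}, for a tensor version of the method. It leaves $\delta<1/5$ free but keeps the expression for $\gamma$ in \eqref{eq:old} as an upper limit. At such steps the rows barely interact. These results do not reach $\gamma=1$, the choice $\lambda=1$ that defines KZIHT, or the step $\gamma=N/m$ used in the experiments of \cite{JN}.

In this paper we analyze the same matrix model without the small-step restriction. Put $d=s\ln(\ee N/s)$. We introduce an effective sample size $m_\gamma$ and prove the rate $C\sqrt{d/m_\gamma}$ for cyclic and reshuffled orders. In particular, KZPT with $\gamma=1$ succeeds from $O(d)$ measurements. We then show that this rate cannot be improved, by bounding the error of the algorithm from below in every epoch. Together the two bounds identify the critical step size
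\[
\gamma_c=\sqrt{\frac Nm\ln\frac md},
\]
including its leading constant. It exceeds the step in \eqref{eq:old} by a factor of more than $N\sqrt m$. For orders and noise that depend arbitrarily on $A$, we prove convergence for steps up to a constant multiple of $\sqrt{N/m}$ when $m\le N$.

The main tool is a moment bound for bilinear forms of a product of random matrices. It remains useful when the product is far from its mean in operator norm.

\subsection{Organization}
Section 2 describes the method and defines $m_\gamma$. Section 3 proves the upper and lower bounds; Theorems \ref{thm:main} and \ref{thm:lower} are the main results. Section 4 applies them to the choice of step size, to KZIHT, and to the thresholding period. Section 5 discusses related techniques, and Section 6 concludes.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $v_\Omega$ for the restriction of $v$ to $\Omega$. Set $\|v\|_{(s)}=\max_{|\Omega|\le s}\|v_\Omega\|$. The operator $T_s$ retains $s$ entries of largest magnitude, with ties broken by index. For a random variable $X$, let $\|X\|_{L^\ell}=(\E|X|^\ell)^{1/\ell}$ and $\|X\|_{\psi_2}=\inf\{\nu>0:\E\exp(X^2/\nu^2)\le2\}$. Positive constants $c,C$ depend only on $K$ and may change from line to line. Numbered constants stay fixed. Throughout, $N\ge8$, $m\ge2$, $0<\gamma<N$ and $d=s\ln(\ee N/s)$.

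\section{KZPT and its effective sample size}
We observe $b=Ax+e$, where $x$ is $s$-sparse. As in \cite{JN}, the rows $a_1,\dots,a_m$ of $A$ are always independent and satisfy
\[
\E a_i=0,\qquad \E a_ia_i^T=I,\qquad \|a_i\|=\sqrt N,\qquad
\sup_{\|v\|=1}\|\inner{a_i,v}\|_{\psi_2}\le K.
\]
Bernoulli rows qualify. So do \emph{spherical} rows, meaning rows uniform on the sphere of radius $\sqrt N$.

\begin{algorithm}[ht]
\caption{KZPT with step sizes $\gamma,\lambda$ and period $p$}
\begin{algorithmic}
\State $z\gets0$, $x^0\gets0$
\For{$k=1,2,\dots$}
\State List the rows in an order $\tau_k$ and form $\lfloor m/p\rfloor$ consecutive blocks of length $p$
\For{each block}
\State $z'\gets z$
\State For each $i$ in the block, in order, $z'\gets z'+\gamma(b_i-a_i^Tz')a_i/\|a_i\|^2$
\State $u\gets z+\lambda(z'-z)$, \quad $z\gets T_s(u)$
\EndFor
\State $x^k\gets z$
\EndFor
\end{algorithmic}
\end{algorithm}

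\begin{rem}
We take $p=m$ everywhere except in Corollary \ref{cor:period}. KZIHT is the case $p=m$, $\lambda=1$. The pseudocode in \cite{JN} measures the displacement from the start of the epoch rather than the start of the block. The two conventions agree if $p=m$ or $\lambda=1$.
\end{rem}

The analysis uses the parameters
\[
\eta=\frac\gamma N,\qquad \kappa=\frac{\gamma(\gamma-2)}N,\qquad r=1+\kappa,\qquad
q=(1-\eta)^m,\qquad t=\frac{\gamma^2m}N.
\]
A noiseless sweep multiplies a fixed error vector by $q$ on average. The outer step that cancels this mean is $\lambda_*=1/(1-q)$, and we write $\lambda=\theta\lambda_*$. We define the \emph{effective sample size} by
\begin{equation}\label{eq:meff}
m_\gamma=\frac{(N-1)(1-q)^2}{r^m-q^2}.
\end{equation}

\section{Linear Convergence of KZPT With Large Step Sizes}
We begin with exact formulas for a sweep. Put $Q_i=I-\eta a_ia_i^T$. For a permutation $\tau$, let
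\[
M_\tau=Q_{\tau(m)}\cdots Q_{\tau(1)},\qquad
F_\tau=\lambda_*(M_\tau-qI),\qquad
n_\tau=\eta\sum_{j=1}^m e_{\tau(j)}Q_{\tau(m)}\cdots Q_{\tau(j+1)}a_{\tau(j)}.
\]
Let $L_\tau$ be the $m\times m$ matrix whose $(i,j)$ entry is $\inner{a_i,a_j}$ if row $j$ strictly precedes row $i$ in $\tau$, and zero otherwise. It is nilpotent, and $AA^T=NI+L_\tau+L_\tau^T$.

\begin{lem}\label{lem:sweep}
Suppose an epoch starts from $z=x+h$ and uses the order $\tau$. Its iterate before thresholding satisfies
\begin{align}
u-x&=(1-\theta)h+\theta(F_\tau h+\lambda_*n_\tau),\label{eq:product}\\
u-x&=h+\lambda\eta A^T(I+\eta L_\tau)^{-1}(e-Ah).\label{eq:triangular}
\end{align}
With $y=(I+\eta L_\tau)^{-1}Ah$, we also have
\begin{equation}\label{eq:energy}
M_\tau h=h-\eta A^Ty,\qquad \|M_\tau h\|^2=\|h\|^2+\kappa\|y\|^2.
\end{equation}
For a fixed order and a fixed unit vector $v$, $\E F_\tau=0$ and $\E\|F_\tau v\|^2=(N-1)/m_\gamma$.
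\end{lem}

For IHT, the corresponding quantity is $\E\|(I-A^TA/m)v\|^2=(N-1)/m$. This explains the name of $m_\gamma$.

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
Visiting row $i$ maps an error $v$ to $Q_iv+\eta e_ia_i$. Thus $z'-x=M_\tau h+n_\tau$, as in \cite[Lemma 1]{JN}, and \eqref{eq:product} follows.

Let $g_i$ be the residual of equation $i$ when it is visited. Then $g=e-Ah-\eta L_\tau g$ and $z'-z=\eta A^Tg$. This gives \eqref{eq:triangular}, the classical Gauss--Seidel form of KZ \cite{BE}. For $e=0$ we have $g=-y$. Since $Q_i^2=I+\kappa a_ia_i^T$, visiting row $i$ then adds $\kappa y_i^2$ to the squared error. This proves \eqref{eq:energy}.

Finally, $\E Q_i=(1-\eta)I$ and $\E Q_i^2=rI$. Independence gives $\E M_\tau=qI$ and $\E\|M_\tau v\|^2=r^m$.
\end{proof}

The next lemma treats thresholding. It uses the usual comparison of missed and falsely selected coordinates \cite[Section 6.3]{FR}, with a weight that accommodates small $\theta$.

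\begin{lem}\label{lem:threshold}
Let $S\supseteq\operatorname{supp}x$ have size $s$, and let $0<\theta\le1$. Put
\[
V(h)=\|h_S\|+\frac2\theta\|h_{S^c}\|,\qquad \phi=(1-\theta)(1+\theta/2).
\]
If $u=x+(1-\theta)h+\theta w$, then $V(T_s(u)-x)\le\phi V(h)+4\|w\|_{(s)}$.
\end{lem}

\begin{proof}
Let $\Omega$ be the set of $s$ retained indices and $h^+=T_s(u)-x$. Then
\[
f:=\|h^+_{S^c}\|=\|u_{\Omega\setminus S}\|\le(1-\theta)\|h_{S^c}\|+\theta\|w\|_{(s)}.
\]
Since $|S\setminus\Omega|=|\Omega\setminus S|$, we have $\|u_{S\setminus\Omega}\|\le f$. Hence $\|h_S^+\|\le(1-\theta)\|h_S\|+\theta\|w\|_{(s)}+f$. Add $2f/\theta$ and use $(1+2/\theta)(1-\theta)=2\phi/\theta$.
\end{proof}

\subsection{Warm-up: Arbitrary Row Orders}
Our first theorem allows the orders and the noise to be chosen after seeing $A$.

\begin{thm}\label{thm:all}
There is a constant $C_*$ with the following property. Let $\ell\ge d$, $\lambda=N/(\gamma m)$ and $\mu=\gamma(\sqrt{m/N}+m/N)$. Suppose $\rho:=C_*(\sqrt{\ell/m}+\mu)\le1/2$. With probability at least $1-2\ee^{-\ell}-C\ee^{-\sqrt m}$,
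\[
\|x^k-x\|\le\rho^k\|x\|+8\Big\|\frac1mA^Te\Big\|_{(s)}+C\mu\frac{\|e\|}{\sqrt m}
\]
holds simultaneously for all $k$, all $s$-sparse $x$, all $e$, and all sequences of permutations.
\end{thm}

\begin{rem}
For $m\le N$, the step in \eqref{eq:old} has $\mu\le C\sqrt d/m$. Taking $\ell$ of order $d\ln^2m$ therefore recovers \cite[Theorem 5]{JN} up to constants, including its additional noise term $O(\sqrt{d/m})\|e\|_1/m$. Theorem \ref{thm:all} also covers $\gamma=1$ whenever $Cd\le m\le cN$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We first bound $L_\tau$ for all orders at once.

\begin{lem}\label{lem:triangle}
With probability at least $1-C\ee^{-\sqrt m}$, $\max_\tau\|L_\tau\|\le C(\sqrt{mN}+m)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:triangle}]
Let $J,J'$ be disjoint sets of rows, and let $v,w$ be unit vectors indexed by them. The vectors $A_J^Tv$ and $A_{J'}^Tw$ are independent and centered, with sub-Gaussian norms at most $C$. By \cite[Lemmas 6.2.2 and 6.2.3]{V}, as in the proof of \cite[Lemma 6]{JN},
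\[
\Prob\big(|v^TA_JA_{J'}^Tw|>C(\sqrt{N\nu}+\nu)\big)\le2\ee^{-\nu}\qquad(\nu>0).
\]
Fix $k\le m$, require $|J|,|J'|\le k$, and let $v,w$ range over $1/4$-nets. There are at most $(9\ee m/k)^{2k}\le\exp(C\sqrt{km})$ choices. Take $\nu$ to be a sufficiently large multiple of $\sqrt{km}$. Outside an event of probability $\sum_k2\ee^{-\sqrt{km}}\le C\ee^{-\sqrt m}$, we obtain
\begin{equation}\label{eq:blocks}
\|A_JA_{J'}^T\|\le C\big(\sqrt N(km)^{1/4}+\sqrt{km}\big)
\end{equation}
for all $k\le m$ and all such $J,J'$.

Now fix any $\tau$. For each $k=1,2,4,\dots$ below $m$, divide the ordered rows into consecutive groups of $2k$, the last possibly shorter. Split each group into its first $k$ rows and the remainder. Any two rows lie in opposite parts of one group for exactly one $k$. Hence, after reordering, $L_\tau$ is a sum over $k$ of block diagonal matrices whose norms obey \eqref{eq:blocks}. Summing the geometric series proves the lemma.
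\end{proof}

If $d\le\ell\le cm$, then with probability at least $1-2\ee^{-\ell}$ the restricted isometry constant of order $3s$ of $A/\sqrt m$ is at most $C\sqrt{\ell/m}\le1/2$ \cite[Theorem 9.6]{FR}. On this event, all $2s$-sparse $h$ and all $y$ satisfy
\begin{equation}\label{eq:rip}
\begin{gathered}
\|(I-A^TA/m)h\|_{(s)}\le C\sqrt{\ell/m}\,\|h\|,\\
\tfrac m2\|h\|^2\le\|Ah\|^2\le2m\|h\|^2,\qquad \|A^Ty\|_{(2s)}^2\le2m\|y\|^2.
\end{gathered}
\end{equation}
For large $C_*$, Lemma \ref{lem:triangle} gives $\eta\|L_\tau\|\le C\mu\le1/2$. Thus $\Delta=(I+\eta L_\tau)^{-1}-I$ has norm at most $C\mu$. By \eqref{eq:triangular},
\[
u-x=(I-A^TA/m)h+\tfrac1mA^Te+\tfrac1mA^T\Delta(e-Ah).
\]
Lemma \ref{lem:threshold} with $\theta=1$ says that $\|T_s(u)-x\|\le4\|u-x\|_{(s)}$ for every $u$. By \eqref{eq:rip}, this is at most $\rho\|h\|+4\|A^Te/m\|_{(s)}+C\mu\|e\|/\sqrt m$. Iterating completes the proof.
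\end{proof}

\subsection{Cyclic and Reshuffled Orders}
When the orders are independent of the data, the term $\mu$ can be removed and $\eta\|L_\tau\|$ need not be small. Suppose $\tau_1,\tau_2,\dots$ are independent samples from a fixed distribution $\pi$ on permutations, independent of $(A,e)$. A point mass gives the cyclic rule, and the uniform distribution gives reshuffling. We write $\E_\pi$ for expectation over the orders. For the noise we assume that
\begin{equation}\label{eq:noise}
\text{the pairs $(a_i,e_i)$ are independent},\qquad \E e_ia_i=0,\qquad \|e_i\|_{\psi_2}\le\sigma.
\end{equation}

\begin{thm}\label{thm:main}
There is a constant $C_0$ with the following property. Assume $m\le N$ and \eqref{eq:noise}. Let $\lambda=\theta\lambda_*$ with $0<\theta\le1$, let $\ell\ge d$, and suppose
\[
\rho:=C_0\sqrt{\ell/m_\gamma}\le\theta/4.
\]
With probability at least $1-2\ee^{-\ell}$ over $(A,e)$, all $s$-sparse $x$ and all $k$ satisfy
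\[
\big(\E_\pi\|x^k-x\|^\ell\big)^{1/\ell}\le(\phi+\rho)^k\|x\|+\frac{4\rho\sigma}\theta,
\qquad \phi=(1-\theta)(1+\theta/2).
\]
The rate $\phi+\rho$ is at most $1-\theta/4$. For $\lambda=\lambda_*$ and $\ell=d$, it equals $C_0\sqrt{d/m_\gamma}$.
\end{thm}

\begin{rem}[Sample size and statistical error]
Lemma \ref{lem:scalar} below gives $m_\gamma\ge m/(4\ee)$ for every $\gamma\le\sqrt{N/m}$. For all these steps, $\lambda=\lambda_*$ and $m\ge Cd$ give the rate $C\sqrt{d/m}$. The limiting error is at most $C\sigma\sqrt{d/m}$, which is the minimax order for sparse regression \cite{RWY}.
\end{rem}

\begin{rem}[Individual runs]
For a cyclic order the expectation can be dropped. For reshuffling with $e=0$ and $\theta=1$, apply Markov's inequality and sum over $k$. For each $x$, this gives $\|x^k-x\|\le(2\rho)^k\|x\|$ for all $k$ at once, with probability at least $1-2^{1-\ell}$ over the orders.
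\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\omega=\kappa/r$ and $\Sigma=\sum_{j=0}^{m-1}r^j$. We need some elementary estimates.

\begin{lem}\label{lem:scalar}
If $m\le N$, then
\begin{gather}
1/m_\gamma\le(\lambda_*\eta)^2\Sigma\le C/m_\gamma,\label{eq:s1}\\
\frac{m\ee^{-t}}{(1+\sqrt t)^2}\le m_\gamma\le\frac{Cm^2}\Sigma\le\frac{Cm}{(1+|\omega|m)^2},\label{eq:s2}\\
\max_{0\le j<m}r^j\le C\Sigma/m_\gamma.\label{eq:s3}
\end{gather}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Since $r-(1-\eta)^2=\eta^2(N-1)$,
\begin{equation}\label{eq:factor}
r^m-q^2=\eta^2(N-1)\sum_{j=0}^{m-1}r^j(1-\eta)^{2(m-1-j)}.
\end{equation}
This gives the first inequality in \eqref{eq:s1}. It also gives the second if $\gamma\le4$, because then $(1-\eta)^{2m}\ge\ee^{-16}$. If $\gamma>4$, use $\kappa\ge\eta^2N/2$ and $\Sigma=(r^m-1)/\kappa$.

Next,
\begin{equation}\label{eq:q}
\frac{\eta m}{1+\eta m}\le1-q\le\eta m\le\sqrt t,
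\end{equation}
so $1/m\le\lambda_*\eta\le(1+\sqrt t)/m$. Together with $\Sigma\le m\ee^t$ and \eqref{eq:s1}, this proves the first two inequalities in \eqref{eq:s2}. As $r\ge1-1/N$, we have $-1/(N-1)\le\omega\le\ln r$. The AM--GM inequality gives
\[
\Sigma\ge m\exp(\omega(m-1)/2)\ge cm(1+|\omega|m)^2,
\]
where we used $\omega(m-1)\ge-1$ and $m\ge2$. This completes \eqref{eq:s2}.

If $\kappa\le0$, the maximum in \eqref{eq:s3} is $1\le C\Sigma/m$. Otherwise it is $r^{m-1}=(1+\kappa\Sigma)/r\le(1+\omega m)\Sigma/m$. In both cases \eqref{eq:s2} gives \eqref{eq:s3}.
\end{proof}

The central estimate is the following.

\begin{lem}\label{lem:moment}
Fix $\tau$ and unit vectors $v,w$. If $1\le\ell\le cm_\gamma$ with $c$ sufficiently small, then
\[
\|\inner{w,F_\tau v}\|_{L^\ell}\le C\sqrt{\ell/m_\gamma},\qquad
\|\inner{v,\lambda_*n_\tau}\|_{L^\ell}\le C\sigma\sqrt{\ell/m_\gamma}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
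We may assume $\sigma>0$. A product of sub-Gaussian variables is sub-exponential \cite[Section 2.7]{V}. Hence there is $B=B(K)$ such that, for any unit vectors $f,g$, the centered variables $\zeta=\inner{a_i,f}\inner{a_i,g}-\inner{f,g}$ and $\zeta=\sigma^{-1}e_i\inner{a_i,f}$ both satisfy
\begin{equation}\label{eq:mgf}
\E\ee^{\nu\zeta}\le\ee^{B^2\nu^2}\qquad(|\nu|\le1/B).
\end{equation}

\emph{Step 1: growth of one vector.} Relabel the rows so that $\tau$ is the identity, and use the filtration generated by the pairs $(a_j,e_j)$. Set $v_0=v$, $v_j=Q_jv_{j-1}$ and $R_j=r^{-j/2}\|v_j\|$. Let $\hat v_j=v_j/\|v_j\|$, or a fixed unit vector if $v_j=0$. Then
\[
R_j^2=R_{j-1}^2\big(1+\omega(\inner{a_j,\hat v_{j-1}}^2-1)\big),
\]
so $R_j^2$ is a nonnegative martingale. For small $c$, \eqref{eq:s2} gives $2\ell|\omega|\le1/B$ and $4B^2\ell\omega^2m\le1$. Using $1+\nu\le\ee^\nu$ and \eqref{eq:mgf}, we get $\E R_m^{4\ell}\le\exp(4B^2\ell^2\omega^2m)\le\ee^\ell$. By Doob's inequality, $R=\max_{0\le j\le m}R_j\ge1$ satisfies
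\begin{equation}\label{eq:doob}
\Prob(R\ge\nu)\le\ee^\ell\nu^{-4\ell}.
\end{equation}

\emph{Step 2: a scalar martingale.} Unrolling $v_j=(1-\eta)v_{j-1}-\eta(a_ja_j^T-I)v_{j-1}$ gives
\begin{equation}\label{eq:martingale}
\inner{w,F_\tau v}=Z:=\sum_{j=1}^m\alpha_jR_{j-1}\zeta_j,
\end{equation}
where
\[
\alpha_j=-\lambda_*\eta(1-\eta)^{m-j}r^{(j-1)/2},\qquad \zeta_j=\inner{w,(a_ja_j^T-I)\hat v_{j-1}}.
\]
Each $\zeta_j$ obeys \eqref{eq:mgf} conditionally on the past. Since $|\alpha_j|\le\lambda_*\eta r^{(j-1)/2}$, the bounds \eqref{eq:s1} and \eqref{eq:s3} give $\|\alpha\|^2\le C/m_\gamma$ and $\|\alpha\|_\infty\le C/m_\gamma$.

For $i\ge1$, define $Z_i$ by inserting the indicator of $R_{j-1}\le2^i$ in the $j$th term of \eqref{eq:martingale}. Successive conditioning gives
\[
\E\ee^{\nu Z_i}\le\exp(4^iB^2\|\alpha\|^2\nu^2)\qquad\text{for }|\nu|\le(2^iB\|\alpha\|_\infty)^{-1}.
\]
Integrating the resulting Bernstein tail bound yields
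\[
\|Z_i\|_{L^{2\ell}}\le C2^i\big(\sqrt\ell\|\alpha\|+\ell\|\alpha\|_\infty\big)\le C2^i\sqrt{\ell/m_\gamma}.
\]
On the event $2^{i-1}\le R<2^i$ we have $Z=Z_i$. By Cauchy--Schwarz and \eqref{eq:doob},
\[
\|Z\|_{L^\ell}\le\sum_{i\ge1}\|Z_i\|_{L^{2\ell}}\,\Prob(R\ge2^{i-1})^{1/(2\ell)}
\le C\sqrt{\ell/m_\gamma}\sum_{i\ge1}2^i4^{-i}.
\]

\emph{Step 3: noise.} Now label the rows so that the sweep visits $m,m-1,\dots,1$, and define $v_j,R_j$ as before. The $Q_i$ are symmetric, so
\[
\inner{v,\lambda_*n_\tau}=\lambda_*\eta\sum_{j=1}^me_j\inner{a_j,v_{j-1}}.
\]
After division by $\sigma$, this has the form \eqref{eq:martingale} with $\alpha_j=\lambda_*\eta r^{(j-1)/2}$ and $\zeta_j=\sigma^{-1}e_j\inner{a_j,\hat v_{j-1}}$. The estimate in Step 2 applies unchanged.
\end{proof}

We return to the theorem. For large $C_0$, its hypothesis implies $\ell\le cm_\gamma$. Define
\[
X_\tau=4\max\{\|F_\tau h\|_{(s)}:\|h\|=1,\ h\text{ is $2s$-sparse}\},\qquad
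W_\tau=4\lambda_*\|n_\tau\|_{(s)}.
\]
Choose $1/4$-nets in the unit spheres of the coordinate subspaces involved. Up to a constant factor, $X_\tau$ and $W_\tau$ are each bounded by a maximum of at most $\ee^{Cd}$ absolute values of the forms in Lemma \ref{lem:moment}. Such a maximum costs a factor $\ee^{Cd/\ell}\le C$ in $L^\ell$. For large $C_0$ and every fixed $\tau$, we conclude that
\begin{equation}\label{eq:XW}
\|X_\tau\|_{L^\ell}\le\rho/\ee,\qquad \|W_\tau\|_{L^\ell}\le\sigma\rho/\ee.
\end{equation}
By Fubini's theorem and Markov's inequality, with probability at least $1-2\ee^{-\ell}$ we have $\E_\pi X_\tau^\ell\le\rho^\ell$ and $\E_\pi W_\tau^\ell\le(\sigma\rho)^\ell$. This event does not involve $x$. Fix $(A,e)$ in it.

The errors $h^k=x^k-x$ are $2s$-sparse. By \eqref{eq:product}, Lemma \ref{lem:threshold} and $\|h\|\le V(h)$,
\[
V(h^k)\le(\phi+X_{\tau_k})V(h^{k-1})+W_{\tau_k}.
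\]
Since $\tau_k$ is independent of $h^{k-1}$, taking $L^\ell$ norms over the orders gives
\[
\|V(h^k)\|_{L^\ell}\le(\phi+\rho)\|V(h^{k-1})\|_{L^\ell}+\sigma\rho.
\]
The theorem follows from $V(h^0)=\|x\|$ and $\phi+\rho\le1-\theta/4$.
\end{proof}

\subsection{A Matching Lower Bound}
We next show that the dependence on $m_\gamma$ belongs to the algorithm itself.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,c_1,C_1>0$ with the following property. Suppose the rows are spherical, $s\ge2$, $C_1d\le m\le c_1N$, $e=0$ and $\lambda\ge\lambda_*/2$. Use a fixed cyclic order. With probability at least $1-C\ee^{-d}-C\ee^{-\sqrt m}$, every $x$ with at most $s/2$ nonzero entries and every $k\ge1$ satisfy
\[
\|x^k-x\|\ge\min\Big\{c_0\sqrt{d/m_\gamma},\,2\Big\}\,\|x^{k-1}-x\|.
\]
\end{thm}

\begin{rem}
For $\lambda=\lambda_*$ and $m_\gamma\ge Cd$, the error for these signals lies between $(c_0\sqrt{d/m_\gamma})^k\|x\|$ and $(C_0\sqrt{d/m_\gamma})^k\|x\|$. For $m_\gamma\le c_0^2d/4$, it at least doubles in every epoch.
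\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take the identity order and omit the subscript $\tau$. Choosing $C_1$ large and $c_1$ small makes $N/d$ and $\Lambda=\ln(\ee N/s)$ as large as needed. The first lemma shows that thresholding retains a definite part of the error created outside the current support.

\begin{lem}\label{lem:spread}
With probability at least $1-2\ee^{-d}$, all sets $U$ of size $2s$ and all $h$ supported on $U$ satisfy
\[
\|(Mh)_{U^c}\|_{(s)}\ge\tfrac16\sqrt{d/N}\,\|(Mh)_{U^c}\|.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Fix $U$. By rotation invariance of the rows, the law of the submatrix $M_{U^c,U}$ is unchanged by left multiplication with an independent Haar orthogonal matrix. We may therefore assume that its range lies in a uniformly random $2s$-dimensional subspace. We realize this subspace as the range of a standard Gaussian $(N-2s)\times2s$ matrix $\Gamma$.

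Fix a unit vector $v$. For large $\Lambda$, each coordinate of $\Gamma v$ exceeds $\sqrt{\Lambda/2}$ with probability at least $\ee^{-\Lambda/2}$. The expected number of such coordinates is at least $s\ee^{\Lambda/2}/(2\ee)$. By Chernoff's inequality, $\|\Gamma v\|_{(s)}\ge\sqrt{d/2}$ except with probability $\exp(-cs\ee^{\Lambda/2})$.

Apply this on a net of mesh $\sqrt{s/N}/20$, which can be chosen with at most $\ee^{9d}$ points. Also, $\|\Gamma\|\le3\sqrt N$ except with probability $\ee^{-N/2}$. The total failure probability is at most $2\ee^{-3d}$. Outside this event, every unit $v$ satisfies
\[
\|\Gamma v\|_{(s)}\ge\sqrt{d/2}-\tfrac3{20}\sqrt s\ge\tfrac12\sqrt d,\qquad \|\Gamma v\|\le3\sqrt N.
\]
A union bound over the at most $\ee^{2d}$ sets $U$ finishes the proof.
\end{proof}

The second lemma shows that large steps expand all sparse vectors. We work with an inverse Gram matrix so that a net of constant mesh suffices.

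\begin{lem}\label{lem:growth}
Suppose $\kappa>0$ and put $\kappa'=\min\{\kappa,1/s\}$. With probability at least $1-\ee^{-d}$, every $2s$-sparse unit vector $h$ satisfies
\[
\|Mh\|^2\ge\frac12\exp\Big(\frac{\kappa'm}{1+6\kappa's}-C\kappa'\sqrt{md}\Big).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
Fix $U$ of size $2s$. Let $H_j$ consist of the columns of $Q_j\cdots Q_1$ indexed by $U$, and put $G_j=H_j^TH_j$. Then $G_0=I$ and
\[
G_j=G_{j-1}^{1/2}(I+\kappa\xi_j\xi_j^T)G_{j-1}^{1/2},\qquad \xi_j=G_{j-1}^{-1/2}H_{j-1}^Ta_j.
\]
The matrix $H_{j-1}G_{j-1}^{-1/2}$ has orthonormal columns. Given the past, $\xi_j$ is therefore isotropic, and its unit marginals have fourth moment at most $3$.

Fix a unit vector $v$, and let $f_j$ be the unit vector in the direction of $G_{j-1}^{-1/2}v$. The Sherman--Morrison formula and $\kappa'\le\kappa$ give
\[
\frac{v^TG_j^{-1}v}{v^TG_{j-1}^{-1}v}=1-\frac{\kappa\inner{\xi_j,f_j}^2}{1+\kappa\|\xi_j\|^2}\le\ee^{-\kappa'Y_j},
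\qquad Y_j=\frac{\inner{\xi_j,f_j}^2}{1+\kappa'\|\xi_j\|^2}.
\]
Conditionally on the past, $\E Y_j^2\le3$, and Cauchy--Schwarz gives
\[
\E Y_j\ge\frac1{\E[\inner{\xi_j,f_j}^2(1+\kappa'\|\xi_j\|^2)]}\ge\frac1{1+6\kappa's}.
\]
Since $Y_j\ge0$, we have conditionally $\E\ee^{-\beta Y_j}\le\exp(-\beta/(1+6\kappa's)+3\beta^2/2)$ for $\beta\ge0$. Optimizing over $\beta$ shows that
\[
\sum_{j=1}^mY_j\ge\frac m{1+6\kappa's}-\sqrt{6m\nu}
\]
with probability at least $1-\ee^{-\nu}$. Take $\nu=Cd$ and a union bound over all $U$ and all $v$ in a $1/4$-net. The lemma follows because $\|G_m^{-1}\|\le2\max_vv^TG_m^{-1}v$ over the net, and $\|Mh\|^2\ge1/\|G_m^{-1}\|$ for unit $h$ supported on $U$.
\end{proof}

Work on the events of these two lemmas, of Lemma \ref{lem:triangle}, and of \eqref{eq:rip} with $\ell=d$. Consider an epoch with initial error $h\ne0$. By scaling, assume $\|h\|=1$. Choose $U$ of size $2s$ containing the supports of $x$ and $x+h$, and put $D=\|(Mh)_{U^c}\|^2$.

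Thresholding retains at least $s/2$ entries outside $\operatorname{supp}x$, and they are the largest ones there. Since $u_{U^c}=\lambda(Mh)_{U^c}$, Lemma \ref{lem:spread} gives
\begin{equation}\label{eq:retain}
\|T_s(u)-x\|^2\ge\tfrac12\|u_{U^c}\|_{(s)}^2\ge\frac{\lambda^2dD}{72N}.
\end{equation}
Let $y$ be as in \eqref{eq:energy}. For small $c_1$,
\[
D=\eta^2\big(\|A^Ty\|^2-\|(A^Ty)_U\|^2\big)\ge\eta^2(N-2\|L\|-2m)\|y\|^2\ge\tfrac12\eta^2N\|y\|^2.
\]
We have $\|y\|\ge\|Ah\|/(1+\eta\|L\|)\ge\sqrt{m/2}/(1+C\sqrt t)$. We also have $\kappa\|y\|^2=\|Mh\|^2-1$ and $\kappa\le\eta^2N$. Consequently,
\begin{equation}\label{eq:D}
D\ge\frac{ct}{1+t},\qquad D\ge\frac{\|Mh\|^2-1}2.
\end{equation}
Considering $\gamma\le4$ and $\gamma>4$ separately shows that $t\le\max\{16,2\kappa m\}$.

\emph{Case 1: $\kappa m\le\sqrt{m/d}$.} If $\kappa>0$, then $\kappa'=\kappa$, $\kappa^2ms\le1$ and $\kappa\sqrt{md}\le1$. Lemma \ref{lem:growth} then gives $\|Mh\|^2\ge c_2\ee^{\kappa m}$ for an absolute constant $c_2\in(0,1)$.

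If $c_2\ee^{\kappa m}\ge2$, the second bound in \eqref{eq:D} yields $D\ge c_2r^m/4$. Otherwise $t\le C$, so \eqref{eq:factor} and the first bound in \eqref{eq:D} yield $r^m-q^2\le t\ee^t\le CD$. Either way, $D\ge c(r^m-q^2)$. By \eqref{eq:meff} and $\lambda\ge\lambda_*/2$, the right side of \eqref{eq:retain} is at least $cd/m_\gamma$.

\emph{Case 2: $\kappa m>\sqrt{m/d}$.} Here $\kappa'm\ge\sqrt{C_1}$. For large $C_1$, the exponent in Lemma \ref{lem:growth} is at least $\kappa'm/8$, and \eqref{eq:D} gives $D\ge\ee^{\kappa'm/8}/8$. If $\kappa'=1/s$, then $\lambda\ge1/2$ and $m/s\ge C_1\Lambda$ imply
\[
\frac{\lambda^2dD}N\ge\frac s{32N}\Big(\frac{\ee N}s\Big)^{C_1/8}\ge\frac{\ee^{C_1/8}}{32}.
\]
If $\kappa'=\kappa$, then $\lambda\ge1/(2\eta m)$ and $t\le2\kappa m$ imply
\[
\frac{\lambda^2dD}N\ge\frac{dD}{4tm}\ge\frac{\ee^{\kappa m/8}}{64(\kappa m)^3}.
\]
Both bounds exceed $288$ for large $C_1$. By \eqref{eq:retain}, the error at least doubles.
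\end{proof}

\section{KZPT With Optimal Step Size and Period}
We now use these bounds to choose the parameters. Theorem \ref{thm:main} is applied with $\ell=d$, and each conclusion holds with the probability in the theorem invoked.

\begin{cor}[Step size]\label{cor:step}
Let $m\le N$, $\lambda=\lambda_*$ and $\gamma_c=\sqrt{(N/m)\ln(m/d)}$.
\begin{enumerate}
\item[(i)] The unique maximizer of $m_\gamma$ is $\gamma=1$, and $m_1=(N-1)\big((1-1/N)^{-m}-1\big)>m$.
\item[(ii)] Fix $\varepsilon\in(0,1)$, and let $m/d$ be sufficiently large in terms of $\varepsilon$ and $K$. If $\gamma\le(1-\varepsilon)\gamma_c$, Theorem \ref{thm:main} gives a rate of at most $1/4$. If $\gamma\ge(1+\varepsilon)\gamma_c$, then in the setting of Theorem \ref{thm:lower} the error at least doubles in every epoch.
\end{enumerate}
\end{cor}

By Lemma \ref{lem:sweep}, part (i) says that the classical projection minimizes the mean squared noiseless error before thresholding, from any fixed starting point. In this sense it is strictly better than an IHT step, although the gain is a bounded factor for $m\le N$.

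\begin{proof}[Proof of Corollary \ref{cor:step}]
Put $\beta=\eta/(1-\eta)$. The binomial theorem and Cauchy--Schwarz give
\[
\frac{m_\gamma}{N-1}=\frac{\big(\sum_{j=1}^m\binom mj\beta^j\big)^2}{\sum_{j=1}^m\binom mj(N-1)^j\beta^{2j}}\le\sum_{j=1}^m\binom mj(N-1)^{-j}.
\]
Equality holds exactly when $\beta=1/(N-1)$, that is, when $\gamma=1$. This proves (i).

If $\gamma\le(1-\varepsilon)\gamma_c$, then \eqref{eq:s2} gives $m_\gamma/d\ge(m/d)^\varepsilon/(1+\sqrt{\ln(m/d)})^2$. This tends to infinity with $m/d$.

If $\gamma\ge(1+\varepsilon)\gamma_c$, then $\gamma\ge\sqrt{\ln(m/d)}$. For large $m/d$ it follows that $\kappa m=t(1-2/\gamma)\ge\nu:=(1+\varepsilon)\ln(m/d)$, and also $\nu^2\le m$. Hence
\[
\Sigma\ge m\frac{(1+\nu/m)^m-1}\nu\ge\frac{cm\ee^\nu}\nu.
\]
By \eqref{eq:s2}, $m_\gamma/d\le C\nu(d/m)^\varepsilon$, which tends to zero.
\end{proof}

Since Theorem \ref{thm:main} allows $\theta<1$, it also covers KZIHT.

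\begin{cor}[KZIHT]\label{cor:kziht}
Let $m\le N$ and $\lambda=1$. Theorem \ref{thm:main} applies in each of the following cases.
\[
\begin{array}{c|c|c}
\text{step size}&\text{sufficient condition}&\text{rate at most}\\ \hline
\gamma=\sqrt{N/m}&m\ge C\sqrt{Nd}&1-\frac18\sqrt{m/N}\\
\gamma=1&m\ge CN^{2/3}d^{1/3}&1-m/(8N)\\
\gamma=N/m&N/m\le\ln(N/d)-C&7/8
\end{array}
\]
The last condition is sharp up to the additive constant. In the setting of Theorem \ref{thm:lower}, if $\gamma=N/m\ge\ln(N/d)+C$, the error of KZIHT at least doubles in every epoch.
\end{cor}

Thus the step $N/m$, which needs only $O(s\ln^4N)$ rows of a bounded orthonormal system \cite{JN}, has its threshold near $N/\ln(N/d)$ rows in the spherical model.

\begin{proof}[Proof of Corollary \ref{cor:kziht}]
Here $\theta=1-q$. In the first two cases $t\le1$, so $m_\gamma\ge m/(4\ee)$, while \eqref{eq:q} gives $\theta\ge\gamma m/(2N)$. In the third case $\theta\ge1-1/\ee>1/2$ and $\kappa m=N/m-2$, so $m_\gamma\ge cN\ee^{-N/m}$. In each case the stated condition implies $\rho\le\theta/4$.

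For the converse, note that $\lambda=1\ge\lambda_*/2$ and $N\ge C$. If $m\ge N^{2/3}$, then $\kappa^2m\le1$ and $r^m\ge\ee^{\kappa m-1/2}\ge\ee^{C-3}N/d$. If $m<N^{2/3}$, then $r^m\ge\binom m4\kappa^4\ge(\kappa m/4)^4\ge cN^{4/3}$. For large $C$, both cases give $m_\gamma\le N/(r^m-1)\le c_0^2d/4$.
\end{proof}

Finally, Jeong and Needell showed for bounded orthonormal systems that frequent thresholding gives the factor $\exp(-cm/(s\ln^4N))$ per epoch. Their blockwise argument, combined with \eqref{eq:XW}, gives a sub-Gaussian counterpart.

\begin{cor}[Period]\label{cor:period}
Let $m$ be arbitrary, assume \eqref{eq:noise}, and use a fixed cyclic order. Take $2\le p\le\min\{m,N\}$, $\gamma=1$ and $\lambda=(1-(1-1/N)^p)^{-1}$. If $\rho=C_0\sqrt{d/p}\le1/4$, then with probability at least $1-2\ee^{-d}$,
\[
\|x^k-x\|\le\rho^{k\lfloor m/p\rfloor}\|x\|+4\rho\sigma
\]
for all $s$-sparse $x$ and all $k$. In particular, if $p=\lceil16C_0^2d\rceil$ is admissible, it gives the factor $\exp(-cm/d)$ per epoch.
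\end{cor}

\begin{proof}
By Corollary \ref{cor:step}(i), each block has effective sample size at least $p$. Its variables $X_j,W_j$ therefore satisfy \eqref{eq:XW} with $\ell=d$. By Lemma \ref{lem:threshold}, a full epoch satisfies $\|h^k\|\le X\|h^{k-1}\|+W$, where
\[
X=\prod_jX_j,\qquad W=\sum_jW_j\prod_{i>j}X_i.
\]
Different blocks are independent. Hence $\|X\|_{L^d}\le\rho^{\lfloor m/p\rfloor}/\ee$ and $\|W\|_{L^d}\le2\sigma\rho/\ee$. Apply Markov's inequality to both variables and iterate.
\end{proof}

\section{Additional Related Work}
The decomposition behind \eqref{eq:martingale} splits each factor into its mean and a fluctuation. It is standard, and is the starting point of Huang, Niles-Weed, Tropp and Ward \cite{HNTW}. An operator norm bound cannot replace Lemma \ref{lem:moment}, because $F_\tau$ acts as the identity on $\ker A$, so $\|F_\tau\|\ge1$ whenever $m<N$. Kumar and Sarkar \cite{KS} use second and fourth moments of the entries of a related product to analyze a thresholded version of Oja's algorithm. Here the same rows are reused in every epoch. We therefore need uniformity over sparse vectors, which we obtain from moments of order $d$.

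The dyadic splitting in Lemma \ref{lem:triangle} is classical in the study of triangular truncation \cite{KP}. Taking a separate union bound at each scale follows the idea of Fernandez de la Vega's argument for random tournaments \cite{F}. Oswald and Zhou \cite{OZ} study triangular truncation of general matrices under random and favorable reorderings. Lemma \ref{lem:triangle} instead uses the randomness of $A$ to control all reorderings.

\section{Conclusions}
For sub-Gaussian measurements, KZPT does not require a vanishing Kaczmarz step. The classical projection attains the optimal sample size and statistical error up to constants. The effective sample size $m_\gamma$ determines both the order of the rate and the onset of divergence. Our lower bound is proved for spherical rows, a cyclic order, $m\le c_1N$, and signals with at most $s/2$ nonzero entries. Extending it to other row distributions remains open, as does the question of whether $\sqrt{Nd}$ measurements are necessary for KZIHT with its best step size.

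\end{document}
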